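\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{\Large\bf Stochastic differential variational inequalities\\ via one contraction estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We give a short proof of the two main theorems of Zhang, Chen, Huang and Li on stochastic differential variational inequalities (SDVIs): unique solvability, and mean-square convergence of the Euler scheme with order $1/2$. One Picard step for the equation and one projection step for the inequality, taken simultaneously, form a contraction on the whole time interval. The same estimate holds when time is rounded down to the grid, and the fixed point is then the Euler approximation. The proof needs no solution map for the variational inequality, no Gronwall inequality and no uniform moment bound for the scheme.

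\section{Introduction}

A differential variational inequality (DVI), in the sense of Pang and Stewart \cite{PS}, couples an ordinary differential equation with a variational inequality whose data depend on the current state. Zhang, Chen, Huang and Li \cite{ZCHL} added Brownian noise to this model. The initial value problem for their SDVI is
\begin{equation}\label{sdvi}
\left\{
\begin{aligned}
&dx(t)=f(t,x(t),u(t))\,dt+g(t,x(t),u(t))\,dB_t,\quad t\in[0,T],\quad x(0)=x_0,\\
&u(t)\in K,\quad \langle F(t,\omega,x(t),u(t)),v-u(t)\rangle\ge0,\quad\forall v\in K,\ \text{a.e. }(t,\omega).
\end{aligned}
\right.
\end{equation}
Here $K\subset\R^m$ is nonempty, closed and convex, and $B$ is a Brownian motion in $\R^l$. The measurable maps $f$ and $g$ send $[0,T]\times\R^n\times\R^m$ to $\R^n$ and $\R^{n\times l}$, and the measurable map $F$ sends $[0,T]\times\Omega\times\R^n\times K$ to $\R^m$. With $h=T/N$ and $t_i=ih$, the Euler scheme starts from $x_h(0)=x_0$ and sets, for $i=0,\dots,N-1$,
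\begin{equation}\label{euler}
\left\{
\begin{aligned}
&u_h(t_i)\in K,\quad\langle F(t_i,\omega,x_h(t_i),u_h(t_i)),v-u_h(t_i)\rangle\ge0,\quad\forall v\in K,\ \text{a.s.},\\
&x_h(t)=x_h(t_i)+f(t_i,x_h(t_i),u_h(t_i))(t-t_i)\\
&\hspace{3.5em}+g(t_i,x_h(t_i),u_h(t_i))(B_t-B_{t_i}),\quad t\in[t_i,t_{i+1}],\\
&u_h(t)=u_h(t_i),\quad t\in[t_i,t_{i+1}).
\end{aligned}
\right.
\end{equation}
Under Lipschitz and strong monotonicity conditions, Theorem 3.1 of \cite{ZCHL} states that \eqref{sdvi} has exactly one solution, and Theorem 4.1 of \cite{ZCHL} states that the squared $L^2$ error of \eqref{euler} is $O(h^2+h)$.

The existence proofs for SDVIs that we know begin by eliminating $u$. One solves the inequality for a frozen state, proves that its solution depends on the state in a Lipschitz way, and then solves the reduced equation. In \cite{ZCHL} this takes a reformulation of the inequality in a space of processes, two nested iterations and Gronwall's inequality. Song, Zhang and Huang \cite{SZH} recently treated a much wider class of variational--hemivariational systems, which we do not cover. They construct a jointly measurable Lipschitz solution map and apply a weighted contraction to the reduced equation. Reduction is also a standard method for deterministic DVIs \cite{PS}. Our first purpose is to show that for \eqref{sdvi} the elimination stage can be omitted.

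The error analysis in \cite{ZCHL} is a separate and longer argument. It bounds $u_h$ in terms of $x_h$, bounds the moments of $x_h$ by a discrete Gronwall inequality, estimates the increments of $x_h$, compares the two variational inequalities, and applies Gronwall's inequality again. One could instead eliminate $u$ and quote the existence and Euler--Maruyama theorems for equations with random Lipschitz coefficients, but this leaves the iteration and the error analysis inside the quoted theorems. Our second purpose is to obtain the error bound from the estimate that gives existence.

The theorems below are thus due to \cite{ZCHL}, and our contribution is their proof. It rests on two observations. First, the map
\[
(x,u)\longmapsto\Big(x_0+\int_0^{\tau(\cdot)}f\,ds+\int_0^{\tau(\cdot)}g\,dB_s,\ \ P_K(u-\rho F)\Big)
\]
is a contraction in a suitable norm whenever $\tau(t)\le t$, with a constant independent of $\tau$. Second, both \eqref{sdvi} and \eqref{euler} are fixed point equations for maps of this form. The error is therefore controlled by a residual that involves only the exact solution. We use only Banach's fixed point theorem and the basic properties of the It\^o integral and of the Euclidean projection.

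The individual devices have a history. The projection step comes from the classical proof of Stampacchia's theorem \cite{LS}, and exponentially weighted norms go back to Bielecki \cite{Bi}. Differential and algebraic variables are iterated together in waveform relaxation for differential-algebraic equations (see, for example, \cite{Sc}). The closest stochastic argument that we know is that of Suthar and Raha \cite[Proposition 3.1]{SR}, who use a joint fixed point map on a short time interval for smooth equality constraints. Viewing the piecewise constant Euler approximation as the solution of a perturbed integral equation is familiar from the work of Kurtz and Protter \cite{KP}.

Section 2 fixes the notation and records three elementary facts. Section 3 contains the contraction estimate and the existence theorem, and Section 4 derives the error bound. Section 5 checks the hypotheses for the two models of \cite{ZCHL}.

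\section{Preliminaries}

We work on a filtered probability space $(\Omega,\cF,(\cF_t),\mathbb{P})$ satisfying the usual conditions, on which $B$ is a standard $(\cF_t)$-Brownian motion. The completed filtration of $B$ is one such choice. The initial value $x_0$ is $\cF_0$-measurable and square integrable.

\begin{defn}\mbox{}
\begin{itemize}
\item $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, for vectors and for matrices.
\item $H=L^2_{ad}([0,T]\times\Omega)$ is the Hilbert space of measurable, adapted, square-integrable processes, identified when they agree a.e. The target space will be clear from the context. For $t\in[0,T]$,
\[
\langle y_1,y_2\rangle_t=\E\int_0^t\langle y_1(s),y_2(s)\rangle\,ds,\qquad \|y\|_t=\langle y,y\rangle_t^{1/2}.
\]
\item $Z$ is the set of pairs $z=(x,u)$ of processes in $H$ with values in $\R^n\times K$ a.e. It is nonempty, and it is closed in $H\times H$ because an $L^2$-convergent sequence has an a.e.\ convergent subsequence.
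\item $G=(f,g)\in\R^{n\times(1+l)}$ and $W_t=(t,B_t)\in\R^{1+l}$, so that $G\,dW=f\,dt+g\,dB$.
\item For $z=(x,u)\in Z$, we write $G[z](t)=G(t,x(t),u(t))$ and $F[z](t)=F(t,\cdot,x(t),u(t))$.
\end{itemize}
\end{defn}

Throughout, $F[z]\in H$ for every $z\in Z$. This is part of the setting of \cite{ZCHL}, where $z\mapsto F[z]$ is the $H$-valued operator $\tilde F$.

\begin{lm}\label{proj}
{\rm\cite[Theorem 5.2 and Proposition 5.3]{Br}} The nearest point map $P_K:\R^m\to K$ is $1$-Lipschitz, and $P_K(y)$ is the only $u\in K$ with $\langle y-u,v-u\rangle\le0$ for all $v\in K$.
\end{lm}

Taking $y=u-\rho w$, we see that for $u\in K$, $w\in\R^m$ and $\rho>0$,
\begin{equation}\label{vi}
\langle w,v-u\rangle\ge0\ \text{ for all }v\in K\quad\Longleftrightarrow\quad u=P_K(u-\rho w).
\end{equation}

Our hypotheses will involve constants $0<C<L$. We always put
\[
\rho=\frac{C}{L^2},\qquad q=1-\frac{C^2}{2L^2},\qquad\text{so that}\qquad \rho L<1,\qquad \frac12<q<1.
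\]

\begin{lm}\label{step}
If two vectors of a real inner product space satisfy $\|b\|\le L\|a\|$ and $\langle a,b\rangle\ge C\|a\|^2$, then $\|a-\rho b\|\le q\|a\|$.
\end{lm}

\begin{proof}
We have $\|a-\rho b\|^2\le(1-2\rho C+\rho^2L^2)\|a\|^2=(1-C^2/L^2)\|a\|^2\le q^2\|a\|^2$.
\end{proof}

\begin{lm}\label{ito}
Let $Y\in H$ take values in $\R^{n\times(1+l)}$. Then $\int_0^\cdot Y\,dW$ is a continuous adapted process, and
\[
\E\Big\|\int_r^tY\,dW\Big\|^2\le(1+T)\,\E\int_r^t\|Y(s)\|^2\,ds,\qquad 0\le r\le t\le T.
\]
\end{lm}

\begin{proof}
Continuity and adaptedness are part of the construction of the integral \cite{Ku}. Write $Y=(a,b)$, and let $\alpha,\beta$ be the norms of $a,b$ in $L^2([r,t]\times\Omega)$. By the Cauchy--Schwarz inequality and It\^o's isometry, the left side is at most $(\sqrt T\alpha+\beta)^2\le(1+T)(\alpha^2+\beta^2)$.
\end{proof}

\section{Existence and uniqueness for SDVI}

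This section proves the contraction estimate under the following conditions.

\begin{assumption}\label{A1}
There are constants $K_0>0$ and $0<C<L$ such that, for every $t\in[0,T]$,
\begin{enumerate}
\item[(i)] $\|G(t,x,u)\|\le K_0(1+\|x\|+\|u\|)$;
\item[(ii)] $\|G(t,x_1,u_1)-G(t,x_2,u_2)\|\le L(\|x_1-x_2\|+\|u_1-u_2\|)$;
\item[(iii)] $\|F[x_1,u_1]-F[x_2,u_2]\|_t\le L(\|x_1-x_2\|_t+\|u_1-u_2\|_t)$;
\item[(iv)] $\langle F[x,u_1]-F[x,u_2],u_1-u_2\rangle_t\ge C\|u_1-u_2\|_t^2$.
\end{enumerate}
The pairs range over $\R^n\times K$ in (i) and (ii), and over $Z$ in (iii) and (iv).
\end{assumption}

Assumption 3.1 of \cite{ZCHL} implies these conditions with $K_0=K_1+K_2$ and $L=\max\{L_f+L_g,L_F\}$, in the notation used there. It also asks that $f$ and $g$ be Lipschitz in $t$, which is not needed in this section.

For $z=(x,u)\in Z$, define the processes
\[
X[z](t)=x_0+\int_0^tG[z]\,dW,\qquad V[z](t)=P_K\big(u(t)-\rho F[z](t)\big).
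\]
As in \cite{ZCHL}, a \emph{Carath\'eodory solution} is a pair $z=(x,u)\in Z$ that satisfies the inequality in \eqref{sdvi} and has $x(t)=X[z](t)$ a.s.\ for every $t$. Uniqueness is understood in $Z$.

Put $\theta=(1+q)/2<1$ and $\lambda=8(1+T)L^2/(1-q)^2$, and let
\[
|z|_t=2\|x\|_t+\|u\|_t,\qquad |z|_*=\sup_{0\le t\le T}e^{-\lambda t}|z|_t .
\]
Since $e^{-\lambda T}|z|_T\le|z|_*\le|z|_T$, the set $Z$ is complete for the norm $|\cdot|_*$.

\begin{lm}\label{key}
Let Assumption \ref{A1} hold, and let $\tau:[0,T]\to[0,T]$ be a Borel function with $\tau(t)\le t$. Then $\Phi z=(X[z]\circ\tau,\,V[z])$ maps $Z$ into itself, and
\[
|\Phi z_1-\Phi z_2|_*\le\theta\,|z_1-z_2|_*,\qquad z_1,z_2\in Z.
\]
\end{lm}

\begin{proof}
By (i) and Lemma \ref{ito}, $X[z]$ is continuous and adapted, with bounded second moments. As $\tau(t)\le t$, it follows that $X[z]\circ\tau\in H$. The process $V[z]$ is measurable, adapted and $K$-valued, and $\|V[z]-u\|\le\rho\|F[z]\|$ a.e. Hence $\Phi z\in Z$.

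Let $z_j=(x_j,u_j)$ and $d=|z_1-z_2|_*$, so that $|z_1-z_2|_t\le de^{\lambda t}$ for all $t$. By (iii) and (iv), Lemma \ref{step} applies to $a=u_1-u_2$ and $b=F[x_1,u_1]-F[x_1,u_2]$ with the inner product $\langle\cdot,\cdot\rangle_t$. Since $P_K$ is $1$-Lipschitz and $\rho L<1<2q$,
\begin{align}
\|V[z_1]-V[z_2]\|_t&\le\|a-\rho b\|_t+\rho\|F[x_1,u_2]-F[x_2,u_2]\|_t\notag\\
&\le q\|u_1-u_2\|_t+\|x_1-x_2\|_t\le q\,de^{\lambda t}.\label{Vest}
\end{align}
By Lemma \ref{ito}, the inequality $\tau(s)\le s$ and (ii),
\begin{align}
\|(X[z_1]-X[z_2])\circ\tau\|_t^2&\le(1+T)\int_0^t\|G[z_1]-G[z_2]\|_s^2\,ds\notag\\
&\le(1+T)L^2d^2\,\frac{e^{2\lambda t}}{2\lambda}=\Big(\frac{1-q}{4}\,de^{\lambda t}\Big)^2.\label{Xest}
\end{align}
Together, \eqref{Vest} and \eqref{Xest} give $|\Phi z_1-\Phi z_2|_t\le\big(\frac{1-q}{2}+q\big)de^{\lambda t}=\theta de^{\lambda t}$ for all $t$.
\end{proof}

The first main theorem is the case $\tau(t)=t$.

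\begin{theorem}\label{T1}
If Assumption \ref{A1} holds, then \eqref{sdvi} has one and only one Carath\'eodory solution.
\end{theorem}

\begin{proof}
By Lemma \ref{key} and Banach's theorem, exactly one $z=(x,u)\in Z$ satisfies $x=X[z]$ and $u=V[z]$ a.e. With $X[z]$ taken as the representative of $x$, the first identity is the differential equation in \eqref{sdvi}. By \eqref{vi}, applied at each $(t,\omega)$, the second is equivalent to the variational inequality.
\end{proof}

\section{Convergence of the Euler scheme for SDVI}

We now apply Lemma \ref{key} with $\tau(t)=h\lfloor t/h\rfloor$. The hypotheses are those of \cite[Assumption 4.1]{ZCHL}, with the Lipschitz constants merged as before.

\begin{assumption}\label{A2}
There are constants $0<C<L$ such that, for all $\omega$ outside a null set, all $s,t\in[0,T]$, all $x,x_1,x_2\in\R^n$ and all $u_1,u_2\in K$,
\begin{enumerate}
\item[(i)] $\|G(s,x_1,u_1)-G(t,x_2,u_2)\|\le L(|s-t|+\|x_1-x_2\|+\|u_1-u_2\|)$;
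\item[(ii)] $\|F(s,\omega,x_1,u_1)-F(t,\omega,x_2,u_2)\|\le L(|s-t|+\|x_1-x_2\|+\|u_1-u_2\|)$;
\item[(iii)] $\langle F(t,\omega,x,u_1)-F(t,\omega,x,u_2),u_1-u_2\rangle\ge C\|u_1-u_2\|^2$.
\end{enumerate}
\end{assumption}

For fixed $(x,u)\in\R^n\times K$, the process $F(t,\cdot,x,u)$ belongs to $H$. By (ii) and the usual conditions, it is $\cF_t$-measurable and square integrable at \emph{every} $t$, and in particular at the grid points. Define
\[
G_h(t,x,u)=G(\tau(t),x,u),\qquad F_h(t,\omega,x,u)=F(\tau(t),\omega,x,u).
\]
Then, pointwise,
\begin{equation}\label{close}
\|G_h-G\|\le Lh,\qquad\|F_h-F\|\le Lh,
\end{equation}
and $F_h[z]\in H$ for $z\in Z$. Condition (i) gives linear growth, and (ii) and (iii) can be integrated over $[0,t]\times\Omega$. So both $(G,F)$ and $(G_h,F_h)$ satisfy Assumption \ref{A1} with the same $C$ and $L$. By Lemma \ref{key},
\[
\Phi_hz=\Big(x_0+\int_0^{\tau(\cdot)}G_h[z]\,dW,\ \ P_K(u-\rho F_h[z])\Big)
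\]
is a $\theta$-contraction of $(Z,|\cdot|_*)$, and neither $\theta$ nor the norm depends on $h$. Note that $\Phi_h$ does not evaluate $z$ at the grid points, which would be meaningless in $H$. Only the upper limit and the explicit time variable are rounded.

\begin{lm}\label{fix}
Under Assumption \ref{A2}, scheme \eqref{euler} has an a.s.\ unique solution, and the step process $z_h=(x_h\circ\tau,u_h)$ is the fixed point of $\Phi_h$.
\end{lm}

\begin{proof}
Suppose that $x_h(t_i)$ is $\cF_{t_i}$-measurable and square integrable, as it is for $i=0$. By Lemmas \ref{proj} and \ref{step}, the map $v\mapsto P_K(v-\rho F(t_i,\omega,x_h(t_i),v))$ is a $q$-contraction of $K$ for almost every $\omega$. It therefore has at most one fixed point in $K$, and it acts as a contraction of the complete space $L^2(\Omega,\cF_{t_i};K)$. By \eqref{vi}, its fixed point in that space is the unique $u_h(t_i)$. Lemma \ref{ito} shows that $x_h(t_{i+1})$ is $\cF_{t_{i+1}}$-measurable and square integrable, which completes the induction.

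Thus $z_h\in Z$ and $u_h=P_K(u_h-\rho F_h[z_h])$. Summing the increments in \eqref{euler} gives
\begin{equation}\label{xh}
x_h(t)=x_0+\int_0^tG_h[z_h]\,dW.
\end{equation}
Replacing $t$ by $\tau(t)$, we obtain $z_h=\Phi_hz_h$.
\end{proof}

The second main theorem follows by inserting the exact solution into $\Phi_h$.

\begin{theorem}\label{T2}
Let Assumption \ref{A2} hold, and let $z=(x,u)$ solve \eqref{sdvi}. There is a constant $c$ such that, for every $h=T/N$,
\[
\|x_h-x\|_T^2\le c(h^2+h),\qquad\|u_h-u\|_T^2\le c(h^2+h).
\]
In particular, $x_h\to x$ and $u_h\to u$ in $H$ as $h\to0$.
\end{theorem}

\begin{proof}
Since $z_h=\Phi_hz_h$, we have $|z_h-z|_*\le\theta|z_h-z|_*+|\Phi_hz-z|_*$, and hence
\begin{equation}\label{stab}
|z_h-z|_T\le\frac{e^{\lambda T}}{1-\theta}\,|\Phi_hz-z|_T .
\end{equation}
As $x=X[z]$ and $u=V[z]$, the residual is $\Phi_hz-z=(R_1-R_2,\,R_3)$, where
\begin{gather*}
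R_1(t)=\int_0^{\tau(t)}(G_h[z]-G[z])\,dW,\qquad R_2(t)=\int_{\tau(t)}^tG[z]\,dW,\\
R_3=P_K(u-\rho F_h[z])-P_K(u-\rho F[z]).
\end{gather*}
From \eqref{close} and Lemmas \ref{ito} and \ref{proj} we get $\|R_1\|_T^2\le(1+T)T^2L^2h^2$ and $\|R_3\|_T^2\le Th^2$. Applying Lemma \ref{ito} on each grid interval gives
\[
\|R_2\|_T^2\le(1+T)\sum_{i=0}^{N-1}h\,\E\int_{t_i}^{t_{i+1}}\|G[z](s)\|^2\,ds=(1+T)\,h\,\|G[z]\|_T^2 .
\]
The number $\|G[z]\|_T$ is finite and does not depend on $h$. So \eqref{stab} yields $|z_h-z|_T^2\le c'(h^2+h)$ with $c'$ independent of $h$, which contains the bound for $u_h$. Finally, by \eqref{xh}, Lemma \ref{ito} and Assumption \ref{A2}(i),
\[
\E\|x_h(t)-x(t)\|^2\le(1+T)\|G_h[z_h]-G[z]\|_T^2\le(1+T)L^2\big(\sqrt T\,h+|z_h-z|_T\big)^2
\]
for every $t$. Integration over $[0,T]$ gives the bound for $x_h$.
\end{proof}

\begin{remark}
For $K=\{0\}$ and $F(t,\omega,x,u)=u$, Theorems \ref{T1} and \ref{T2} are It\^o's existence theorem and the mean-square Euler--Maruyama estimate for Lipschitz equations. Neither classical result was used above. In the contraction argument, the variational inequality adds only the estimate \eqref{Vest}, and in the error bound it adds only the term $R_3$.
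\end{remark}

\section{Two applications}

We close by verifying Assumption \ref{A2} for the models simulated in \cite[Section 5]{ZCHL}. In both, $f$, $g$ and $F$ are deterministic, and each is the sum of a constant linear map of $(x,u)$ and a Lipschitz function of $t$. Thus $F[z]\in H$, conditions (i) and (ii) hold for large $L$, and only (iii) has to be checked.

\subsection{The diode circuit}

Here $K=[-10,10]^2\times[0,20]^2$ and $F=Qx+(\epsilon I+S)u$, where $Q$ is a constant $4\times2$ matrix, $S$ is skew-symmetric and $\epsilon>0$. Since $\langle Sw,w\rangle=0$ for all $w$, condition (iii) holds with $C=\epsilon$. Theorems \ref{T1} and \ref{T2} therefore apply.

\subsection{The bridge}

Here $x=(y,\dot y)$ consists of the displacement and the velocity, and the constraint is the complementarity condition $0\le u\perp u+3y\ge0$. This is the inequality in \eqref{sdvi} with $K=[0,\infty)$ and $F=u+3y$. Condition (iii) holds with $C=1$, and both theorems apply again.

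\end{document}
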